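\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools,float,algorithm,algpseudocode,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cut}[1]{\lVert #1\rVert_{\infty\to1}}
\newcommand{\iprod}[1]{\langle #1\rangle}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\List}{List}

\title{Low-Rank Approximation in the Cut Norm with Relative Error}
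\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cut norm is a standard distance between graphs and between tables of counts, and sampling noise stays small in this norm even when the data are sparse and heterogeneous. Algorithms for low-rank approximation in the cut norm go back to the weak regularity lemma of Frieze and Kannan. Their error is additive: it scales with the input, however close the input is to having low rank.

We give the first algorithm with constant {\em relative} error. For every matrix and every $k$, it finds in deterministic polynomial time a matrix of rank less than $2k$ whose error is within a universal constant of the best error at rank $k$. With rank at most $k$ it achieves the factor $O(k)$, and a polynomial dependence on $k$ is then unavoidable under the Planted Clique hypothesis. The algorithm works for every $p\to q$ operator norm with $q\le2\le p$. When $p>1$ and $q<\infty$ lie strictly on the same side of $2$, we show that no constant factor is possible even with rank $\poly(k)$, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. As a consequence of the algorithm, rank-$k$ distributions on $[n]\times[n]$ can be learned to total variation error $\eps$ in polynomial time from the optimal number $O(kn/\eps^2)$ of samples. This closes the logarithmic gap left by earlier work.
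\end{abstract}

\section{Introduction}

Topic models, hidden Markov models, block models and collaborative filtering all describe the data by a matrix of low rank. Fitting such a matrix requires a choice of norm. In the Frobenius and spectral norms the best fit is given by the singular value decomposition (SVD). These norms are poorly suited to sparse counts and sparse graphs, where a few heavy rows or a few corrupted entries can take over the top singular vectors.

The {\em cut norm} $\norm{E}_\square=\max_{S,T}|\sum_{i\in S,j\in T}E_{ij}|$ is much less sensitive to these effects. A matrix that is close to a graph in this norm approximates the number of edges between any two sets of vertices. The empirical distribution of $N$ samples from any distribution on $[n]\times[n]$ is within $O(\sqrt{n/N})$ of the truth in cut norm, and changing a small fraction of the samples changes it little. It is convenient to work with the operator norm $\cut{E}=\max\{x^\top Ey:\ x,y\text{ sign vectors}\}$, which satisfies $\norm{E}_\square\le\cut{E}\le4\norm{E}_\square$.

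\citet{FK99} showed how to approximate an $m\times n$ matrix with bounded entries by a matrix of rank $O(1/\eps^2)$, with cut norm error $\eps mn$. This bound does not improve when the matrix has an excellent low-rank approximation. For many other norms, including the entrywise $\ell_p$ norms, there are now algorithms that compete with the best approximation of the given matrix \citep{SWZ17,CGKLPW17,BBBKLW19,MW21}. To our knowledge, no polynomial time algorithm of this kind with a ratio independent of the dimensions was known for the cut norm. In this work we give one.

\paragraph{The problem.} For $A\in\R^{m\times n}$ and exponents $1\le p,q\le\infty$, let
\[
\opt_k(A)=\min_{\rank(B)\le k}\norm{A-B}_{p\to q},\qquad\text{where}\quad\norm{E}_{p\to q}=\max_{\norm{y}_p\le1}\norm{Ey}_q .
\]
An algorithm has {\em ratio} $\rho$ if its output $L$ satisfies $\norm{A-L}_{p\to q}\le\rho\cdot\opt_k(A)$ for every $A$. We want both $\rho$ and $\rank(L)/k$ to be bounded by constants, and the running time to be polynomial in $k$ as well as in $m$ and $n$. The introduction concerns $(p,q)=(\infty,1)$ unless we say otherwise. Other exponents are also of interest: for example, the $\infty\to2$ error of a compressed linear layer is its worst Euclidean error over inputs with bounded coordinates.

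\paragraph{Warm up: the SVD with and without weights.} Let $A$ be block diagonal, with one $n\times n$ block whose entries all equal $1/n$ and one block equal to $2I_R$. Keeping the first block shows that $\opt_1(A)\le2R$. The SVD truncated to rank $R$ keeps the second block and has error $n$. So the SVD can lose a factor of order $n$, even when it may exceed the target rank by any constant.

The SVD does succeed after the rows and columns are suitably rescaled. Let $E$ be the residual of the best rank-$k$ approximation. By Grothendieck's theorem there are probability vectors $a^*,b^*$ such that the matrix with entries $E_{ij}/\sqrt{a^*_ib^*_j}$ has spectral norm at most $K_G\cut{E}$, where $K_G<1.783$ is Grothendieck's constant. If we rescale $A$ by these weights, truncate its SVD to rank $k$ and scale back, the error is at most $K_G\opt_k(A)$.

\paragraph{Finding the weights.} The weights $a^*,b^*$ depend on the optimal residual, which is what we are trying to find. Statistics of $A$ such as its row sums may be dominated by the low-rank part and say nothing about them. Our main observation is that the top $2k$ singular vectors reveal when a choice of weights is wrong. If the $2k$-th singular value of the rescaled matrix is too large, then at least $k$ of these directions are due to $E$. Their leverage scores must then concentrate on rows or columns that have too little weight compared with $a^*,b^*$. We repeatedly move the weights a small step towards the leverage scores, and a regret bound shows that the singular value cannot be too large in every round.

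\subsection{Our Results}

Our main result is a tradeoff between rank and error that does not involve the dimensions.

\begin{theorem}[Algorithm]\label{ithm:alg}
There is a deterministic polynomial time algorithm that, given $A\in\R^{m\times n}$, an integer $r\ge1$ and $\eps\in(0,1]$, outputs a matrix $L$ of rank less than $r$ and a number $\wh\sigma$ such that
\[
\cut{A-L}\ \le\ \wh\sigma\ \le\ (1+\eps)\,K_G\cdot\frac{r}{r-k}\cdot\opt_k(A)\qquad\text{for every }0\le k<r .
\]
\end{theorem}

Theorem~\ref{thm:alg} covers all $q\le2\le p$. Taking $\eps=0.1$, we get ratio $4$ with rank less than $2k$, ratio $2(1+1/\zeta)$ with rank at most $(1+\zeta)k$, and ratio $2(k+1)$ with rank at most $k$. For $\norm{\cdot}_\square$ these ratios are multiplied by $4$. The algorithm is a sequence of truncated SVDs.

A low-rank matrix that is small in cut norm is also small entrywise. Theorem~\ref{ithm:alg} therefore gives an estimator in total variation distance.

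\begin{theorem}[Statistical upper bound]\label{ithm:stat}
Let $P$ be a distribution on $[m]\times[n]$ whose matrix has rank at most $k$. Suppose that $N$ independent samples are drawn from $P$, and an adversary then replaces at most $\omega N$ of them. There is a polynomial time algorithm that, given $k$ and the samples, outputs a distribution $\wh P$ such that with probability at least $0.99$,
\[
d_{\rm TV}(\wh P,P)=O\Big(\sqrt{\frac{k(m+n)}{N}}+\sqrt k\,\omega\Big).
\]
\end{theorem}

Theorem~\ref{thm:stat} is a sharper version in which $m+n$ is replaced by a function of the marginals of $P$. With no corruptions, $O(k(m+n)/\eps^2)$ samples give error $\eps$. This is optimal for all $k\le m\le n$, because the class contains every distribution on $[k]\times[n]$. The best earlier polynomial time bound that we know of, due to \citet{JO20}, has an additional factor $\log^2(k/\eps)$. We do not claim that the term $\sqrt k\,\omega$ is optimal. A second consequence of Theorem~\ref{ithm:alg} is an $O(\sqrt k)$-approximation for fitting a block model with $k$ parts to an arbitrary graph in cut norm (Corollary~\ref{cor:block}).

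Finally, we show that the extra rank, the range of exponents and the constant $K_G$ each reflect a computational barrier.

\begin{theorem}[Lower bounds]\label{ithm:lower}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Under the Planted Clique hypothesis, for every $\delta>0$, no polynomial time algorithm for the $\infty\to1$ norm has output rank at most $k$ and ratio $k^{1/4-\delta}$.
\item Let $1<p\le\infty$ and $1\le q<\infty$ be both larger than $2$ or both smaller than $2$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial time algorithm for the $p\to q$ norm has output rank $(k\log(m+n))^{O(1)}$ and constant ratio.
\item Fix $0\le k<r$ and $1\le\rho<K_G$. Under the Unique Games Conjecture, it is NP-hard to compute a number $\wh\sigma$ with $\opt_{r-1}(A)\le\wh\sigma\le\rho\cdot\opt_k(A)$ for the $\infty\to1$ norm.
\end{enumerate}
Parts (i) and (ii) also apply to randomized algorithms that succeed with probability $2/3$.
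\end{theorem}

\paragraph{Discussion of the characterization.} Consider all exponents $q\le p$ other than $p=q=1$ and $p=q=\infty$, and assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. By Theorems~\ref{thm:alg} and~\ref{ithm:lower}(ii), a constant ratio with rank $O(k)$ is achievable in polynomial time {\em if and only if} $q\le2\le p$. This is the range in which the norm itself can be approximated within a constant. The lower bound does not follow directly from the hardness of the norm, because an algorithm may output a good $L$ without knowing its error.

Some questions remain. For output rank at most $k$, our bounds place the best ratio between $k^{1/4-o(1)}$ and $O(k)$, and we do not determine the exponent. Part (iii) shows that the limiting constant $K_G$ is optimal among algorithms that certify their error, as ours does. It says nothing about algorithms that only output $L$.

\paragraph{Comparison to Prior Work and Related Work.} The closest results are the algorithmic weak regularity lemmas. \citet{FK99} subtract one cut matrix at a time, and \citet{AN06} used Grothendieck's inequality to find a nearly best cut. Versions for sparse inputs have error $\eps\sum_{ij}|A_{ij}|$, under a boundedness condition \citep{CCF10} or a bound on the threshold rank \citep{OT15}. These algorithms output sums of cut matrices, which ours does not. On the other hand, their error is measured against the size of $A$, and ours is measured against $\opt_k(A)$.

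When $p=2$ or $q=2$ the problem reduces to choosing an orthogonal projector. Such problems have natural semidefinite relaxations \citep{VVYZ07,DTV11}, which can be combined with the approximation algorithm of \citet{Nes98} and rounded with some extra rank; see \citet{ACCV21} and \citet{Ney25} for arguments of this type. That approach depends on one of the two norms being Euclidean, which is not the case for the cut norm. Appendix~\ref{sec:related} discusses further work and the origins of the tools that we use.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Norms.} We write $p^*$ for the exponent dual to $p$ and $\Ball_p$ for the unit ball of $\ell_p$. Exponents are fixed, and are rational or infinite. For a matrix $M$, the spectral norm is $\norm M$, the Frobenius norm is $\norm M_F$, and $\norm M_1=\sum_{ij}|M_{ij}|$. The singular values are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$, and $[M]_j$ is the SVD truncated to rank $j$. By duality, $\norm M_{p\to q}=\norm{M^\top}_{q^*\to p^*}$. Also $\cut M\le\norm M_1$.

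\paragraph{Weights and factorization.} For $q\le2\le p$ we put
\[
\alpha=\frac1q-\frac12,\qquad\beta=\frac12-\frac1p,\qquad\text{so that }\alpha,\beta\in[0,\tfrac12]\text{ and }\alpha+\beta=\frac1q-\frac1p .
\]
For a vector $a$, let $D_a$ be the diagonal matrix with diagonal $a$. We use the convention $0^0=1$. The following fact is due to Grothendieck for $(p,q)=(\infty,1)$ and to \citet{Kri74} in general; see also \citet{Pis12}. Appendix~\ref{app:prelims} derives it from Grothendieck's inequality.

\begin{fact}\label{fact:factor}
Let $q\le2\le p$.
\begin{enumerate}[label=(\alph*)]
\item For all probability vectors $a,b$ and every matrix $F$, we have $\norm{D_a^\alpha FD_b^\beta}_{p\to q}\le\norm F$.
\item Every matrix $E$ can be written as $D_{a^*}^\alpha FD_{b^*}^\beta$, where $a^*,b^*$ are probability vectors, $\rank(F)\le\rank(E)$ and $\norm F\le K_G\norm E_{p\to q}$.
\end{enumerate}
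\end{fact}

\paragraph{Leverage scores.} If $U\in\R^{m\times r}$ has orthonormal columns, its {\em leverage vector} is the vector $u\in\R^m$ with $u_i=\frac1r\sum_{l}U_{il}^2$. It is a probability vector with entries at most $1/r$.

\section{Computational Upper Bound}\label{sec:upper}

This section gives the algorithm and deduces its guarantee from two lemmas, which are proved in Appendix~\ref{app:upper}. The algorithm maintains a probability vector $a$ on the rows and a probability vector $b$ on the columns. It does not need to know $k$.

\begin{algorithm}[H]
\caption{Low-Rank Approximation in the $p\to q$ Norm}\label{algo:main}
\begin{algorithmic}[1]
\Function{ReweightedSVD}{matrix $A\in\R^{m\times n}$, rank bound $r$, accuracy $\eps$}
\State If $\rank(A)<r$, output $L=A$ and $\wh\sigma=0$, and stop.
\State Set $d=m+n$, $\gamma=\eps/5$, $\eta=\gamma^2r/d$ and $T=\lceil\ln d/(\gamma\eta)\rceil$.
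\State Set $a^1=\mathbf 1/m$ and $b^1=\mathbf 1/n$.
\For{$t=1,\dots,T$}
\State Compute the top $r$ left and right singular vectors $U_t,V_t$ of $M_t=D_{a^t}^{-\alpha}AD_{b^t}^{-\beta}$.
\State Let $u^t,v^t$ be the leverage vectors of $U_t,V_t$.
\State Set $a^{t+1}=(1-\eta)a^t+\eta\big((1-\gamma)u^t+\gamma\mathbf 1/m\big)$.
\State Set $b^{t+1}=(1-\eta)b^t+\eta\big((1-\gamma)v^t+\gamma\mathbf 1/n\big)$.
\EndFor
\State Choose $t\le T$ minimizing $\sigma_r(M_t)$. Output $L=D_{a^t}^{\alpha}[M_t]_{r-1}D_{b^t}^{\beta}$ and $\wh\sigma=\sigma_r(M_t)$.
\EndFunction
\end{algorithmic}
\end{algorithm}

Theorem~\ref{ithm:alg} is the case $(p,q)=(\infty,1)$ of the next statement.

\begin{theorem}\label{thm:alg}
Let $1\le q\le2\le p\le\infty$, $r\ge1$ and $\eps\in(0,1]$. Algorithm~\ref{algo:main} computes $O\big(\frac{m+n}{r\eps^3}\log(m+n)\big)$ truncated SVDs. Its output satisfies $\rank(L)<r$ and, for every $0\le k<r$,
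\[
\norm{A-L}_{p\to q}\ \le\ \wh\sigma\ \le\ (1+\eps)\,K_G\Big(\frac{r}{r-k}\Big)^{1/q-1/p}\opt_k(A).
\]
\end{theorem}

The analysis has two steps. The first bounds the $r$-th singular value under arbitrary weights. The optimal weights enter the bound only through two averages taken with respect to the leverage vectors. The low-rank part of $A$ may be arbitrarily large, and it enters only through its rank.

\begin{lemma}\label{lem:onestep}
Let $A=B+D_{a^*}^\alpha FD_{b^*}^\beta$, where $\rank(B)\le k<r$ and $a^*,b^*$ are probability vectors. Let $a,b$ have positive entries and let $M=D_a^{-\alpha}AD_b^{-\beta}$. If $U\in\R^{m\times r}$ and $V\in\R^{n\times r}$ have orthonormal columns and leverage vectors $u,v$, then
\[
\sigma_r(U^\top MV)\le\norm F\Big(\frac r{r-k}\Big)^{\alpha+\beta}\Big(\sum_ia^*_i\frac{u_i}{a_i}\Big)^\alpha\Big(\sum_jb^*_j\frac{v_j}{b_j}\Big)^\beta .
\]
\end{lemma}

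If $a=u$ and $b=v$, both sums equal $1$, whatever $a^*$ and $b^*$ are. The leverage vectors depend on the weights, and not continuously, so we do not look for a fixed point. The second step shows that the ratios $u_i/a_i$ are at most about $1$ on average over the rounds, regardless of how the leverage vectors move.

\begin{lemma}\label{lem:weights}
Let $r\le\min(m,n)$, and let $u^1,\dots,u^T\in\R^m$ be any probability vectors with entries at most $1/r$. With the parameters and the update of Algorithm~\ref{algo:main}, each $a^t$ is a probability vector with entries at least $\gamma/m$, and
\[
\frac1T\sum_{t=1}^T\frac{u^t_i}{a^t_i}\le1+\eps\qquad\text{for every }i\in[m].
\]
The corresponding statement holds for the column weights.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
We may assume $\rank(A)\ge r$, so that $r\le\min(m,n)$. The bounds on the number of SVDs and on the rank are immediate. For the chosen round $t$ we have $A-L=D_{a^t}^\alpha(M_t-[M_t]_{r-1})D_{b^t}^\beta$. Fact~\ref{fact:factor}(a) gives $\norm{A-L}_{p\to q}\le\sigma_r(M_t)=\wh\sigma$.

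Fix $k<r$ and let $B$ attain $\opt_k(A)$. By Fact~\ref{fact:factor}(b), $A-B=D_{a^*}^\alpha FD_{b^*}^\beta$ with $\norm F\le K_G\opt_k(A)$. Define
\[
x_t=\sum_ia^*_i\frac{u^t_i}{a^t_i},\qquad y_t=\sum_jb^*_j\frac{v^t_j}{b^t_j}.
\]
The probability vectors $a^*,b^*$ do not depend on $t$, so Lemma~\ref{lem:weights} gives $\frac1T\sum_tx_t\le1+\eps$ and $\frac1T\sum_ty_t\le1+\eps$. The function $(x,y)\mapsto x^\alpha y^\beta$ is concave and nondecreasing on the nonnegative quadrant, since $\alpha+\beta\le1$. Hence
\[
\frac1T\sum_{t=1}^Tx_t^\alpha y_t^\beta\le(1+\eps)^{\alpha+\beta}\le1+\eps .
\]
In every round $\sigma_r(U_t^\top M_tV_t)=\sigma_r(M_t)$. Applying Lemma~\ref{lem:onestep} to each round and averaging,
\[
\wh\sigma\le\frac1T\sum_{t=1}^T\sigma_r(M_t)\le(1+\eps)\Big(\frac r{r-k}\Big)^{\alpha+\beta}K_G\opt_k(A).\qedhere
\]
\end{proof}

\begin{remark}[Precision]
As is customary, we treat the SVD as exact. For rational input, polynomially many bits suffice at the cost of another factor $1+\eps$. Indeed, the weights stay above $\gamma/d$, and if $\rank(A)\ge r$ then $\opt_k(A)\ge\sigma_r(A)$, which is at least inverse exponential in a polynomial of the input length. Errors in the singular vectors do not accumulate, because Lemma~\ref{lem:onestep} holds for all $U,V$ and Lemma~\ref{lem:weights} holds for all sequences $u^t$. The matrix $L$ is output in factored form, which preserves the rank bound.
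\end{remark}

\section{Statistical Upper Bound and Sample-Optimality}\label{sec:stat}

Both applications rest on the following deterministic statement, in which the noise $A-P$ is arbitrary.

\begin{theorem}\label{thm:recover}
Let $k\ge1$, and let $L$ be the output of Algorithm~\ref{algo:main} for the $\infty\to1$ norm with $r=2k$ and $\eps=0.1$. For every matrix $P$ of rank at most $k$,
\[
\cut{A-L}\le4\cut{A-P}\qquad\text{and}\qquad\norm{L-P}_1\le16\sqrt k\,\cut{A-P}.
\]
\end{theorem}

\begin{proof}
The first bound follows from Theorem~\ref{thm:alg}, since $2.2K_G<4$. The matrix $Z=L-P$ has rank at most $3k$ and $\cut Z\le5\cut{A-P}$. Write $Z_{ij}=\sqrt{a_ib_j}\,F_{ij}$ as in Fact~\ref{fact:factor}(b). By the Cauchy--Schwarz inequality,
\[
\norm Z_1\le\Big(\sum_{i,j}a_ib_j\Big)^{1/2}\norm F_F\le\sqrt{3k}\,\norm F\le K_G\sqrt{3k}\,\cut Z .
\]
Finally, $5\sqrt3K_G<16$.
\end{proof}

For a distribution $P$ on $[m]\times[n]$ with marginals $P_{i\cdot}$ and $P_{\cdot j}$, define
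\[
H(P)=\sum_i\sqrt{P_{i\cdot}}+\sum_j\sqrt{P_{\cdot j}}\ \le\ \sqrt m+\sqrt n .
\]
For skewed marginals, such as word frequencies, $H(P)$ can be much smaller than this upper bound. The next theorem implies Theorem~\ref{ithm:stat}.

\begin{theorem}\label{thm:stat}
In the setting of Theorem~\ref{ithm:stat}, let $A$ be the empirical distribution of the corrupted samples and let $L$ be as in Theorem~\ref{thm:recover}. Let $\wh P$ be the entrywise positive part of $L$, normalized to sum to $1$ (or any distribution, if the positive part is zero). For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
d_{\rm TV}(\wh P,P)\le16\sqrt k\,\Big(\frac{4H(P)+\sqrt{2\ln(1/\delta)}}{\sqrt N}+2\omega\Big).
\]
\end{theorem}

For a partition $\mathcal P$ of $[n]$, let $A_{\mathcal P}$ be obtained from $A\in\R^{n\times n}$ by replacing the entries of each block $S\times S'$, with $S,S'\in\mathcal P$, by their average.

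\begin{corollary}\label{cor:block}
Given $A\in\R^{n\times n}$ and $k$, one can find in polynomial time a partition $\mathcal Q$ with at most $k$ parts such that $\norm{A-A_{\mathcal Q}}_\square\le O(\sqrt k)\norm{A-A_{\mathcal P}}_\square$ for every partition $\mathcal P$ with at most $k$ parts.
\end{corollary}

Appendix~\ref{app:stat} contains both proofs.

\section{Computational Lower Bounds}\label{sec:lower}

We describe here the constructions for parts (i) and (ii) of Theorem~\ref{ithm:lower}. The two lemmas below and all three parts of the theorem are proved in Appendix~\ref{app:lower}.

\paragraph{Construction for exact rank.} We ask for the cheapest way to lower the rank of a matrix by one. Let $G\in\R^{n'\times n}$ have rank $n$, and let $B\in\R^{n\times n}$ be invertible. Define
\[
A=GB^{-1}G^\top,\qquad\val(B)=\max\big\{x^\top By:\ \norm{Gx}_1\le1,\ \norm{Gy}_1\le1\big\}.
\]

\begin{lemma}\label{lem:val}
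In the $\infty\to1$ norm, $\opt_{n-1}(A)=1/\val(B)$.
\end{lemma}

We will choose $G$ so that $\norm{Gx}_1$ is comparable to $\norm x_1+h\norm x_2$. Then $\val(B)$ measures the largest spectral norm of an $h^2\times h^2$ submatrix of $B$, which detects a planted clique.

\paragraph{Construction for other exponents.} Here we use a low-rank approximation to locate one matrix of large norm among many of small norm. Let $s\le q<\infty$, let $B_1,\dots,B_N\in\R^{n\times n}$, and let $D$ be the block diagonal matrix with these blocks. Let $Q$ be a matrix with $Nn$ rows such that
\begin{equation}\label{eq:quotient}
\Ball_s\subseteq Q(\Ball_p)\subseteq2\Ball_s ,
\end{equation}
and put $A=DQ$. For a subspace $W\subseteq\R^{Nn}$, define the {\em sensitivity} of block $j$ as
\[
\mu_W(j)=\sum_{i\in\text{block }j}\ \sup\big\{|w_i|^q:\ w\in W,\ \norm w_q\le1\big\}.
\]

\begin{lemma}\label{lem:sens}
Every subspace $W$ satisfies $\sum_j\mu_W(j)\le(\dim W)^q$. Moreover, suppose that $\rho\ge1$, $\norm{B_j}_{s\to q}\ge4\rho$, and $\norm{B_i}_{s\to q}\le1$ for all $i\ne j$. If $\norm{A-L}_{p\to q}\le\rho\cdot\opt_n(A)$ and $W$ is the column space of $L$, then $\mu_W(j)\ge1/2$.
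\end{lemma}

When $N$ is a large polynomial in $n$, an approximation algorithm thus yields a short list of blocks that contains the exceptional one. A counting argument turns this procedure into small circuits for approximating the $s\to q$ norm.

\appendix

\section{Related Work}\label{sec:related}

\paragraph{Low-Rank Approximation beyond the SVD.} Entrywise $\ell_1$ approximation is NP-hard already for rank one, by a reduction from computing the cut norm \citep{GV18}. The approximation algorithms for entrywise norms cited in the introduction do not control the cut norm relative to its optimum. For instance, an $n\times n$ matrix of random signs has entrywise norm $n^2$ but cut norm $O(n^{3/2})$. \citet{GT09} analyze random sparsification and quantization in the $\infty\to1$ and $\infty\to2$ norms. \citet{BL25} explain the relation between regularity lemmas and the SVD. In functional analysis, the quantities $\opt_k(A)$ are known as approximation numbers \citep{Pie74}.

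\paragraph{Low-Rank Distributions and Block Models.} \citet{HKKV18} studied the recovery of low-rank probability matrices from a number of samples linear in the dimension. \citet{JO20} and \citet{CKT24} gave polynomial time estimators that are optimal up to logarithmic factors. Both rescale or group the rows and columns according to the observed counts before applying a spectral method. Our weights are computed from the singular vectors instead, and the analysis needs no spectral concentration inequality. \citet{RGB17} studied summaries of graphs with $k$ parts, including the cut norm objective, and we follow them in using $k$-median clustering to form the parts. \citet{FMS10} find regular partitions of a prescribed size with additive error, in time exponential in that size.

\paragraph{Origins of the Techniques.} \citet{Tro09} gave algorithms for the Grothendieck factorization of a known matrix. \citet{GV16} and \citet{LLV17} used Grothendieck's inequality and factorization to handle the noise in sparse random graphs. Reweighting by leverage scores is familiar from the computation of Lewis weights \citep{CP15}. The update and the logarithmic potential in Lemma~\ref{lem:weights} are those of the Soft-Bayes algorithm \citep{OLL17}, with uniform mixing added. The new step is Lemma~\ref{lem:onestep}, which lets these tools compete with the factorization of an unknown residual. In the lower bounds, the connection between planted cliques and sparse eigenvalues is from \citet{BR13} and \citet{KZ14}. The passage from a selection procedure to circuits follows \citet{Ko83}, and the bound for the identity matrix used in part (iii) appears in \citet{Pie74}.

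\section{Preliminaries}\label{app:prelims}

Grothendieck's inequality states that $\sum_{ij}E_{ij}\iprod{x_i,y_j}\le K_G\cut E$ for every real matrix $E$ and all vectors $x_i,y_j$ of Euclidean length at most $1$, and it is known that $K_G<1.783$ \citep[see][]{Pis12}.

\begin{proof}[Proof of Fact~\ref{fact:factor}]
(a) H\"older's inequality gives $\norm{D_b^\beta y}_2\le\norm y_p$ and $\norm{D_a^\alpha x}_2\le\norm x_{q^*}$. Therefore $x^\top D_a^\alpha FD_b^\beta y\le\norm F\norm x_{q^*}\norm y_p$.

(b) Let $\tau=K_G\norm E_{p\to q}$. Let $\mathcal C$ be the compact convex set of pairs $(f,g)$ of nonnegative vectors with $\norm f_{1/(2\alpha)}\le1$ and $\norm g_{1/(2\beta)}\le1$, where $1/0=\infty$. These two exponents are dual to $q^*/2$ and $p/2$. Take any vectors $x_i,y_j$, with lengths $\xi_i,\zeta_j$. Grothendieck's inequality for the matrix $D_\xi ED_\zeta$ gives
\[
\sum_{i,j}E_{ij}\iprod{x_i,y_j}\le\tau\norm\xi_{q^*}\norm\zeta_p\le\frac\tau2\big(\norm\xi_{q^*}^2+\norm\zeta_p^2\big)=\max_{(f,g)\in\mathcal C}\frac\tau2\Big(\sum_if_i\xi_i^2+\sum_jg_j\zeta_j^2\Big).
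\]
The left side is linear in the Gram matrix of the vectors, and the expression being maximized is bilinear in $(f,g)$ and the Gram matrix. By the minimax theorem over $\mathcal C$ and the Gram matrices of trace one, a single pair $(f,g)$ works for all choices of vectors. Choose probability vectors with $f_i\le(a^*_i)^{2\alpha}$ and $g_j\le(b^*_j)^{2\beta}$. For one-dimensional vectors we obtain
\[
x^\top Ey\le\frac\tau2\big(\norm{D_{a^*}^\alpha x}_2^2+\norm{D_{b^*}^\beta y}_2^2\big)\qquad\text{for all }x\in\R^m,\ y\in\R^n .
\]
Replacing $(x,y)$ by $(\lambda x,y/\lambda)$ and taking the infimum over $\lambda>0$ gives $x^\top Ey\le\tau\norm{D_{a^*}^\alpha x}_2\norm{D_{b^*}^\beta y}_2$. In particular, $E$ vanishes on the rows and columns where these diagonal matrices vanish. The matrix $F=(D_{a^*}^\alpha)^+E(D_{b^*}^\beta)^+$, defined with pseudoinverses, has the required properties.
\end{proof}

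We also use the following published results.

\begin{fact}[Weyl and Horn; see {\citealp[Section 3.3]{HJ91}}]\label{fact:sv}
If $\rank(Z)\le k$, then $\sigma_{l+k}(S)\le\sigma_l(S-Z)$ for all $l\ge1$. For all $h\ge1$, $\prod_{l\le h}\sigma_l(XY)\le\prod_{l\le h}\sigma_l(X)\sigma_l(Y)$.
\end{fact}

\begin{fact}[Krein, Krasnosel'skii and Milman; see {\citealp[Chapter IV, \S2]{Kat66}}]\label{fact:kkm}
Let $Z,W$ be subspaces of a finite-dimensional normed space with $\dim Z>\dim W$. Then some unit vector of $Z$ is at distance $1$ from $W$.
\end{fact}

\begin{fact}[\citealp{BV11,BGGLT19}]\label{fact:hard}
Let $2<s\le q<\infty$. For every constant $g>1$, it is NP-hard under randomized reductions to distinguish rational matrices with $\norm B_{s\to q}\le1$ from those with $\norm B_{s\to q}\ge g$.
\end{fact}

\begin{fact}[see \citealp{BLM89}]\label{fact:embed}
Let $1\le t\le t'\le2$. For every $n$ there is a matrix $J$ with $\poly(n)$ rows such that $\norm z_{t'}\le\norm{Jz}_t\le2\norm z_{t'}$ for all $z\in\R^n$.
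\end{fact}

The last fact combines the isometric embedding of $\ell_{t'}$ into $L_t$ by stable random variables with dimension reduction for subspaces of $L_t$. It holds with any distortion larger than $1$, so we can round $J$ to have rational entries of polynomial length.

\section{Proofs from Section~\ref{sec:upper}}\label{app:upper}

\subsection{Bounding the Singular Value in One Round}

\begin{proof}[Proof of Lemma~\ref{lem:onestep}]
Let $h=r-k$, $X=D_{a^*}^\alpha D_a^{-\alpha}U$ and $Y=D_{b^*}^\beta D_b^{-\beta}V$. Then
\[
U^\top MV=U^\top D_a^{-\alpha}BD_b^{-\beta}V+X^\top FY ,
\]
and the first term on the right has rank at most $k$. By Fact~\ref{fact:sv}, each of the top $h$ singular values of $X^\top FY$ is at least $\sigma_r(U^\top MV)$, and
\begin{equation}\label{eq:horn}
\sigma_r(U^\top MV)^h\le\prod_{l\le h}\sigma_l(X^\top FY)\le\norm F^h\prod_{l\le h}\sigma_l(X)\prod_{l\le h}\sigma_l(Y).
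\end{equation}
Let $z_1,\dots,z_r$ be an orthonormal basis of right singular vectors of $X$, in order, and let $w_l=Uz_l$. Each $w_l$ is a unit vector, and $\sum_{l\le r}w_l(i)^2=ru_i$ for every $i$. Put $c_l=\sum_i(a^*_i/a_i)w_l(i)^2$. Since $0\le2\alpha\le1$, Jensen's inequality gives
\[
\sigma_l(X)^2=\sum_i\Big(\frac{a^*_i}{a_i}\Big)^{2\alpha}w_l(i)^2\le c_l^{2\alpha}.
\]
The numbers $c_l$ are nonnegative and $\sum_{l\le r}c_l=r\sum_ia^*_iu_i/a_i$. By the inequality of arithmetic and geometric means,
\[
\Big(\prod_{l\le h}\sigma_l(X)\Big)^{1/h}\le\Big(\frac1h\sum_{l\le h}c_l\Big)^\alpha\le\Big(\frac rh\sum_ia^*_i\frac{u_i}{a_i}\Big)^\alpha .
\]
The same argument applies to $Y$ with exponent $\beta$. Substituting both bounds into \eqref{eq:horn} proves the lemma.
\end{proof}

\subsection{Averaging over the Rounds}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Let $\tilde u^t=(1-\gamma)u^t+\gamma\mathbf 1/m$. Since $r\le m$, this is a probability vector with entries in $[\gamma/m,1/r]$. Each $a^t$ is a convex combination of $a^1$ and such vectors, which gives the first claim.

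Fix $i$ and let $w_t=\tilde u^t_i/a^t_i$. Then $\eta w_t\le\eta m/(\gamma r)\le\gamma$, and
\[
\frac{a^{t+1}_i}{a^t_i}=1-\eta+\eta w_t\ge(1-\eta)(1+\eta w_t).
\]
We take logarithms, apply $\ln(1+z)\ge z/(1+z)$ to both factors, and sum over $t$. As $a_i^{T+1}/a_i^1\le m\le d$, this gives
\[
\ln d\ \ge\ -\frac{\eta T}{1-\eta}+\frac{\eta}{1+\gamma}\sum_{t=1}^Tw_t .
\]
Since $\eta\le\gamma^2$ and $\ln d\le\gamma\eta T$,
\[
\frac1T\sum_tw_t\le(1+\gamma)\Big(\frac1{1-\gamma^2}+\gamma\Big)=\frac1{1-\gamma}+\gamma(1+\gamma).
\]
Finally $u^t_i/a^t_i\le w_t/(1-\gamma)$ and $\gamma\le1/5$, so
\[
\frac1T\sum_t\frac{u^t_i}{a^t_i}\le\frac1{(1-\gamma)^2}+\gamma\,\frac{1+\gamma}{1-\gamma}\le1+3\gamma+\frac32\gamma\le1+\eps .
\]
The proof for the columns is identical.
\end{proof}

\section{Proofs from Section~\ref{sec:stat}}\label{app:stat}

\subsection{Learning Low-Rank Distributions}

The next bound is essentially due to \citet{GT09}. We include its short proof.

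\begin{lemma}\label{lem:noise}
If $Z$ has independent centered entries, then
\[
\E\cut Z\le\sum_i\Big(\sum_j\E Z_{ij}^2\Big)^{1/2}+2\sum_j\Big(\sum_i\E Z_{ij}^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $Z_i$ be the rows of $Z$, so that $\cut Z=\max_y\sum_i|\iprod{Z_i,y}|$ over sign vectors $y$. For every $y$ we have $\E|\iprod{Z_i,y}|\le(\sum_j\E Z_{ij}^2)^{1/2}$, which accounts for the first term. Let $\xi_i$ be independent random signs. By symmetrization and the contraction principle,
\[
\E\max_y\sum_i\big(|\iprod{Z_i,y}|-\E|\iprod{Z_i,y}|\big)\le2\,\E\max_y\sum_i\xi_i\iprod{Z_i,y}=2\sum_j\E\Big|\sum_i\xi_iZ_{ij}\Big| .
\]
By Jensen's inequality this is at most the second term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
Let $A^0$ be the empirical distribution of the uncorrupted samples $(i_t,j_t)$. Let $Z=\sum_t\xi_te_{i_t}e_{j_t}^\top$, with independent random signs $\xi_t$. By symmetrization, $\E\cut{A^0-P}\le\frac2N\E\cut Z$. Given the samples, $Z$ has independent centered entries with variances $NA^0_{ij}$. Lemma~\ref{lem:noise} and the concavity of $H$ give
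\[
\E\cut{A^0-P}\le\frac{4\,\E H(A^0)}{\sqrt N}\le\frac{4H(P)}{\sqrt N}.
\]
Changing one sample changes $\cut{A^0-P}$ by at most $2/N$. By McDiarmid's inequality, this quantity exceeds its mean by more than $\sqrt{2\ln(1/\delta)/N}$ with probability at most $\delta$. Whatever the adversary does, $\cut{A-A^0}\le\norm{A-A^0}_1\le2\omega$. So with probability at least $1-\delta$, Theorem~\ref{thm:recover} bounds $\norm{L-P}_1$ by the right side of the claimed inequality.

It remains to check that $d_{\rm TV}(\wh P,P)\le\norm{L-P}_1$. The positive part $L_+$ satisfies $\norm{L_+-P}_1\le\norm{L-P}_1$. If $L_+=0$, then $\norm{L-P}_1\ge1$ and there is nothing to prove. Otherwise $\norm{\wh P-L_+}_1=|1-\norm{L_+}_1|\le\norm{L_+-P}_1$, and hence $\frac12\norm{\wh P-P}_1\le\norm{L-P}_1$.
\end{proof}

\subsection{Fitting a Block Model}

\begin{proof}[Proof of Corollary~\ref{cor:block}]
Let $P=A_{\mathcal P}$ and $\Delta=\cut{A-P}$. Since $\rank(P)\le k$, the matrix $L$ of Theorem~\ref{thm:recover} satisfies $\cut{A-L}\le4\Delta$ and $\norm{L-P}_1\le16\sqrt k\Delta$. Let $z_i\in\R^{2n}$ consist of the $i$-th row and the $i$-th column of $L$. The corresponding vectors for $P$ take at most $k$ values, and using them as centers gives the $z_i$ a $k$-median cost of at most $2\norm{L-P}_1$ in the $\ell_1$ metric. Restricting the centers to be data points at most doubles the optimal cost. The constant-factor algorithm for metric $k$-median of \citet{CGTS02} therefore finds a partition $\mathcal Q$ of cost $O(\sqrt k\Delta)$. Replacing each center by the mean of its cluster at most doubles this cost.

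Let $\Pi$ be the symmetric matrix that averages over the parts of $\mathcal Q$, so that $A_{\mathcal Q}=\Pi A\Pi$. We have shown that $\norm{L-\Pi L}_1+\norm{L-L\Pi}_1=O(\sqrt k\Delta)$. Since $\Pi$ is a contraction in both $\ell_1$ and $\ell_\infty$,
\[
\cut{A-\Pi A\Pi}\le2\cut{A-L}+\norm{L-\Pi L}_1+\norm{\Pi(L-L\Pi)}_1=O(\sqrt k\Delta).
\]
Passing to $\norm{\cdot}_\square$ loses a factor of at most $4$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Exact Rank: Proof of Theorem~\ref{ithm:lower}(i)}

\begin{proof}[Proof of Lemma~\ref{lem:val}]
Write $\nu=\val(B)>0$ and let $x,y$ attain it. The matrix $B^{-1}-yx^\top/\nu$ maps $By\ne0$ to zero. Hence $A-(Gy)(Gx)^\top/\nu$ has rank at most $n-1$. Its distance from $A$ is $\norm{Gy}_1\norm{Gx}_1/\nu\le1/\nu$.

Conversely, let $\rank(L)\le n-1$. By Fact~\ref{fact:kkm} there is $y$ with $\norm{Gy}_1=1$ such that $Gy$ is at $\ell_1$ distance $1$ from the column space of $L$. The linear functional $Gx\mapsto x^\top By/\nu$ has norm at most $1$ on the column space of $G$, viewed as a subspace of $\ell_1$. By the Hahn--Banach theorem there is $z$ with $\norm z_\infty\le1$ and $G^\top z=By/\nu$. Then $Az=Gy/\nu$, and so $\norm{Az-Lz}_1\ge1/\nu$.
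\end{proof}

The Planted Clique hypothesis states that, for every $\delta\in(0,1/2)$, no randomized polynomial time algorithm distinguishes with constant advantage between the random graph $\mathcal G(n,1/2)$ and the same graph with a clique planted on $\lceil n^{1/2-\delta}\rceil$ random vertices.

\begin{proof}[Proof of Theorem~\ref{ithm:lower}(i)]
We may assume $\delta<1/4$. Given a graph on $n$ vertices, let $B_0$ have zero diagonal, entries $+1$ on edges and entries $-1$ on non-edges. Put $B=B_0+\frac12I$. The eigenvalues of $B_0$ are algebraic integers, so $B$ is invertible.

Let the rows of $S\in\{\pm1\}^{n_0\times n}$ form a $4$-wise independent family of sign vectors, with $n_0=O(n^2)$ \citep{ABI86}. For a random row $\xi$ we have $\E\iprod{\xi,x}^2=\norm x_2^2$ and $\E\iprod{\xi,x}^4\le3\norm x_2^4$. H\"older's inequality then gives $\norm x_2/\sqrt3\le\E|\iprod{\xi,x}|\le\norm x_2$. Let $h=\lfloor n^{1/4-\delta/2}\rfloor$, and form $G$ by stacking $I_n$ on top of $(h/n_0)S$. Then
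\begin{equation}\label{eq:G}
\norm x_1+\frac h{\sqrt3}\norm x_2\le\norm{Gx}_1\le\norm x_1+h\norm x_2 .
\end{equation}
The matrix $A=GB^{-1}G^\top$ is rational and can be computed in polynomial time. Let $k=n-1$.

Suppose the graph has a planted clique, and let $x$ be the indicator of $h^2$ of its vertices. Then $x^\top Bx\ge h^4/2$ and $\norm{Gx}_1\le2h^2$. So $\val(B)\ge1/8$, and $\opt_k(A)\le8$ by Lemma~\ref{lem:val}.

Suppose instead that the graph is drawn from $\mathcal G(n,1/2)$. For fixed unit vectors $x,y$, the quantity $x^\top B_0y$ is a sum of independent signs whose squared coefficients add up to at most $2$. Apply Hoeffding's inequality, with a union bound over all pairs of supports of size $h^2$ and over $1/4$-nets of the unit spheres on these supports. There are at most $(9n)^{2h^2}$ pairs of net points. Hence with probability $1-o(1)$,
\begin{equation}\label{eq:sparse}
|x^\top By|\le O\big(h\sqrt{\log n}\big)\norm x_2\norm y_2\qquad\text{for all $x,y$ with at most $h^2$ nonzero entries each.}
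\end{equation}
Let $\norm{Gx}_1\le1$. Split $x$ into pieces $x^{(1)},x^{(2)},\dots$ of $h^2$ coordinates each, in decreasing order of magnitude. Then $\norm{x^{(j+1)}}_2\le\norm{x^{(j)}}_1/h$, so \eqref{eq:G} gives $\sum_j\norm{x^{(j)}}_2\le\norm x_2+\norm x_1/h\le\sqrt3/h$. Splitting $y$ in the same way and applying \eqref{eq:sparse} to each pair of pieces gives $\val(B)=O(\sqrt{\log n}/h)$. Thus $\opt_k(A)=\Omega(h/\sqrt{\log n})$.

Now run the supposed algorithm on $(A,k)$ to get $L$. Compute $\wh\sigma$ with $\cut{A-L}\le\wh\sigma\le2\cut{A-L}$, by applying Theorem~\ref{thm:alg} to $A-L$ with $r=1$. Declare that there is a clique if $\rank(L)\le k$ and $\wh\sigma\le16n^{1/4-\delta}$. In the planted case this happens with probability at least $2/3$. In the other case it happens with probability $o(1)$, because $n^{1/4-\delta}=o(h/\sqrt{\log n})$.
\end{proof}

\subsection{Other Exponents: Proof of Theorem~\ref{ithm:lower}(ii)}

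\begin{proof}[Proof of Lemma~\ref{lem:sens}]
Let $R=\dim W\ge1$, and take an Auerbach basis $w^1,\dots,w^R$ of $W$. That is, $\norm{w^l}_q=1$ for all $l$, and every $w\in W$ with $\norm w_q\le1$ has coefficients in $[-1,1]$ in this basis. For such $w$ we have $|w_i|^q\le R^{q-1}\sum_l|w^l_i|^q$. Summing over $i$ proves the first claim.

Let $D'$ be $D$ with block $j$ set to zero. Since $s\le q$, every $x=(x_1,\dots,x_N)$ satisfies
\[
\norm{D'x}_q\le\Big(\sum_i\norm{x_i}_s^q\Big)^{1/q}\le\norm x_s .
\]
The matrix $(D-D')Q$ has rank at most $n$, so \eqref{eq:quotient} gives $\opt_n(A)\le\norm{D'Q}_{p\to q}\le2$. Choose $x\in\Ball_s$ supported on block $j$ with $\norm{Dx}_q\ge4\rho$, and write $x=Qz$ with $z\in\Ball_p$. The vector $w=Lz\in W$ satisfies $\norm{w-Dx}_q\le2\rho$. Its $\ell_q$ norm is therefore at least $2\rho$ on block $j$ and at most $2\rho$ outside it. Using $w/\norm w_q$ in the definition of the sensitivity gives $\mu_W(j)\ge1/2$.
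\end{proof}

\begin{proof}[Proof of Theorem~\ref{ithm:lower}(ii)]
By transposition we may assume $2<p\le\infty$ and $2<q<\infty$. Let $s=\min(p,q)$. If $s=p$, take $Q=I$. Otherwise $1\le p^*<s^*<2$, and we take $Q=J^\top$, where $J$ is given by Fact~\ref{fact:embed} with $t=p^*$ and $t'=s^*$. The support function of $Q(\Ball_p)$ is $z\mapsto\norm{Jz}_{p^*}$, so \eqref{eq:quotient} holds. We will be building circuits, so $Q$ can be hardwired.

Suppose there is an algorithm with ratio $\rho$ whose output rank is at most $(k\log d)^C$, where $d$ is the sum of the input dimensions and $C$ is an integer. Consider the promise problem of Fact~\ref{fact:hard} with $g=4\rho$, and call its two kinds of instances {\em small} and {\em large}. Let $\mathcal I$ be the set of instances described by at most $n$ bits, padded with zeros to size $n\times n$. Then $|\mathcal I|\le2^{n+1}$. We construct a circuit of size $\poly(n)$ that solves the problem on $\mathcal I$.

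\medskip\noindent{\em Computing a short list.} Let $R=n^{2C}$ and $N=\lceil16R^q\rceil$. Given a set $\mathcal Z\subseteq\mathcal I$ of $N$ instances, arrange them in lexicographic order, form $A=DQ$, and run the algorithm with $k=n$. The dimensions of $A$ are polynomial in $n$, so for large $n$ a successful run returns a matrix whose column space $W$ has dimension at most $R$. If the dimension is larger, flag nothing. Otherwise compute numbers $\tilde\mu(j)\in[\mu_W(j),2\mu_W(j)]$, which takes polynomial time because each supremum is a convex program. Flag the blocks with $\tilde\mu(j)\ge1/2$. By Lemma~\ref{lem:sens}, at most $4R^q\le N/4$ blocks are flagged. By the same lemma, if $\mathcal Z$ has exactly one large instance, then every successful run flags it.

There are only $2^{\poly(n)}$ sets $\mathcal Z$. By a Chernoff bound and a union bound, we can hardwire polynomially many random strings so that more than half of the corresponding runs succeed for every $\mathcal Z$. Let $\List(\mathcal Z)$ be the set of instances flagged in more than half of these runs. Then $|\List(\mathcal Z)|\le N/2$ always, and if $\mathcal Z$ has exactly one large instance, that instance belongs to $\List(\mathcal Z)$.

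\medskip\noindent{\em From lists to circuits.} Let $\mathcal N_0$ be the set of small instances in $\mathcal I$. Suppose $\mathcal N_t\subseteq\mathcal N_0$ has at least $N$ elements. Choose a uniformly random subset $\mathcal S\subseteq\mathcal N_t$ of size $N-1$ and a uniformly random $B\in\mathcal N_t\setminus\mathcal S$. Given the set $\mathcal S\cup\{B\}$, the element $B$ is uniform in it. So $B\in\List(\mathcal S\cup\{B\})$ with probability at most $1/2$. Hence there is a choice $\mathcal S_t$ for which
\[
\mathcal N_{t+1}=\{B\in\mathcal N_t\setminus\mathcal S_t:\ B\in\List(\mathcal S_t\cup\{B\})\}
\]
has at most half the size of $\mathcal N_t$. After at most $n+1$ steps, fewer than $N$ instances remain.

The circuit stores these remaining instances and all the sets $\mathcal S_t$. It answers ``small'' on input $B$ if $B$ is a stored instance, or if $B\notin\List(\mathcal S_t\cup\{B\})$ for some $t$. Otherwise it answers ``large''. By construction it is correct on all small instances. A large instance is not stored, and it is the only large member of each $\mathcal S_t\cup\{B\}$, so the circuit is correct on it too. Randomized reductions can be derandomized with polynomial advice, so Fact~\ref{fact:hard} gives $\mathrm{NP}\subseteq\mathrm{P/poly}$.
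\end{proof}

\begin{remark}
With $s=p$ and $Q=I$, the reduction applies to all $p\le q<\infty$. For example, an algorithm with constant ratio for the $2\to4$ norm would give polynomial size circuits that approximate this norm within a constant. See \citet{BBHKSZ12} for evidence that this norm is hard to approximate.
\end{remark}

\subsection{The Constant: Proof of Theorem~\ref{ithm:lower}(iii)}

\begin{proof}
Under the Unique Games Conjecture, it is NP-hard to approximate $\cut B$ within any constant smaller than $K_G$ \citep{RS09}. Given $B$, let $A=I_t\otimes B$ for a constant $t>r$. Then $\opt_k(A)\le\cut A=t\cut B$.

Let $x,y$ be sign vectors with $x^\top By=\cut B$, and put $X=I_t\otimes x$ and $Y=I_t\otimes y$. Both matrices map the cube $[-1,1]^t$ into a unit cube, and $X^\top AY=\cut B\,I_t$. Let $\rank(L)<r$. The kernel of $X^\top LY$ has dimension more than $t-r$, so a vertex $z$ of its intersection with $[-1,1]^t$ has more than $t-r$ coordinates equal to $\pm1$. Therefore
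\[
\cut{A-L}\ge\norm{X^\top(A-L)Yz}_1=\cut B\norm z_1\ge(t-r)\cut B .
\]
Any $\wh\sigma$ as in the statement thus lies between $(t-r)\cut B$ and $\rho t\cut B$. For large enough $t$ we have $\rho t/(t-r)<K_G$, which completes the proof.
\end{proof}

\end{document}
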